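\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\gs}{\gamma_{\mathrm s}}
\newcommand{\gtime}{\gamma_{\mathrm t}}

\begin{document}
\title[Sparsity and running time exponents]{Sparsity and running time exponents for portfolio selection with a non-concave utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single-period, long-only portfolio selection among $d$ assets, with i.i.d.\ returns in a compact subinterval of $(0,\infty)$ and a fixed continuous non-decreasing utility that is neither concave nor convex. We look for the infimum $\gamma$ of the exponents for which an $\eps$-optimal portfolio can be found in time $d^{O(\eps^{-\gamma})}$, on every such interval. Assuming the randomized exponential time hypothesis, we prove that $1/\alpha\le\gamma\le2/\alpha$ for every such utility, where $\alpha$ is its best local H\"older exponent. Thus $\gamma$ is finite exactly for locally H\"older utilities. For piecewise smooth utilities with finitely many kinks and power singularities we determine $\gamma$ exactly. The answer involves the sign of a fractional Laplacian of the utility. For the prospect theory utility with power $\beta\in(0,1)$ and loss aversion coefficient $\lambda\ge0$ it is $\gamma=\pi/\arg(\min\{\lambda,1\}+e^{i\pi\beta})$. Parallel results, which need no complexity hypothesis, describe the number of assets that an $\eps$-optimal portfolio must hold in the worst case.
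\end{abstract}
\keywords{Portfolio selection; Relative utility; Non-concave utility; Sparse portfolios; Exponential time hypothesis; Fractional Laplacian}
\maketitle

\section{Introduction}

An investor has to split a unit of wealth among $d$ assets for one period, knowing only $n$ past return vectors. Rokhlin \cite{Rok} bounded the estimation error of the portfolio that maximizes the empirical relative utility. Under a growth condition, it is $O(\sqrt{\ln d/n})$ for a Lipschitz utility and $O(\sqrt{d/n})$ for a H\"older one. These bounds do not use concavity, but the algorithmic guarantee in \cite{Rok} does. So for the S-shaped utilities of prospect theory \cite{TK}, or for a manager who is paid in options \cite{Car}, the data determine a good portfolio, and the cost of finding it is left open.

We determine this cost as a function of the utility, for returns in a compact subinterval of $(0,\infty)$. Write the time needed for accuracy $\eps$ as $d^{\kappa(\eps)}$. Let $s(\eps)$ be the number of assets that an $\eps$-optimal portfolio must hold in the worst market. Our lower bounds for $\kappa$ assume the randomized exponential time hypothesis (ETH). All other bounds are unconditional.

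Theorem \ref{th:1} covers every continuous non-decreasing utility that is neither concave nor convex. If $\alpha$ is its best local H\"older exponent, then the growth exponents of $\kappa$ and $s$ in $1/\eps$ lie between $1/\alpha$ and $2/\alpha$. In particular, the local form of the H\"older condition of \cite{Rok} is necessary, as well as sufficient, for these exponents to be finite.

Theorem \ref{th:2} gives both exponents exactly for piecewise smooth utilities with finitely many kinks and power singularities. Smoothness alone does not determine them. For
\begin{equation}\label{eq:pt}
u(x)=u_0+(x-z)_+^\beta-\lambda(z-x)_+^\beta,\qquad 0<\beta<1,\quad\lambda\ge0,
\end{equation}
both are equal to $\pi/\arg(\min\{\lambda,1\}+e^{i\pi\beta})$. This number moves continuously from $1/\beta$ to $2/\beta$ as $\lambda$ goes from $0$ to $1$, and stays at $2/\beta$ for all loss averse investors. So for $0<\alpha<1$ every value allowed by Theorem \ref{th:1} occurs.

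Two ideas are behind these results. The first is to sparsify a portfolio by drawing a \emph{random number} of assets from it, with a power law for this number. The fluctuation of wealth then has a heavy tail, and the expected change of utility is, up to a small error, a truncated fractional Laplacian of $u$. Rare, very concentrated portfolios can pay for the losses of the typical ones. The second idea is that the same operator controls the converse. When it has the wrong sign, one can mix wealth levels so that the investor dislikes noise of all small sizes at once, and use this to enforce combinatorial constraints. For a general utility a suitable mixing measure is a restriction of the marginal utility itself.

We now describe the closest earlier work. Sampling a fixed number of vertices of the simplex is Maurey's method \cite{Pis}. It underlies approximation schemes for optimization over the simplex, with error $O(1/k)$ in time $d^{O(k)}$ for quadratic objectives \cite{BdK}, and with slower rates for H\"older objectives \cite{dKHE}. The mixture selection theorem of Cheng et al.\ \cite[Theorem 2.6]{Che} gives the time $d^{O(\eps^{-2}\ln(1/\eps))}$ for Lipschitz utilities. That paper also rules out a fully polynomial scheme for certain objectives, but does not locate the exponent. The upper bound $2/\alpha$ in Theorem \ref{th:1} belongs to this line of work. Enumeration of sparse points followed by convex programming was used by Barman \cite{Bar}, and we adapt it in Proposition \ref{pr:lin}. Tight dependence on $\eps$ is known for a different non-convex problem, the training of a ReLU unit, under Gap-ETH \cite{GKMR}. Local methods for prospect theory portfolios are developed in \cite{LSB}. Our reduction starts from the probabilistically checkable proofs of Guruswami, Lin, Ren, Sun and Wu \cite{GLRSW}.

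Section \ref{sec:2} gives the definitions and the two theorems. Section \ref{sec:3} contains the algorithms, and Section \ref{sec:4} a general lower bound. The theorems are proved in Sections \ref{sec:5} and \ref{sec:6}, and Section \ref{sec:7} treats examples.

\section{Problem formulation}\label{sec:2}

\begin{assumption}\label{as:1}
The utility $u:(0,\infty)\to(0,\infty)$ is continuous and non-decreasing.
\end{assumption}
\begin{assumption}\label{as:2}
The observations $r_1,r_2,\dots$ are independent copies of a random vector $r\in I^d$, where $I\subset(0,\infty)$ is a compact interval. The law of $r$, called the market, is unknown.
\end{assumption}

These assumptions are in force throughout. Let $\Delta$ be the standard simplex in $\mathbb R^d$ and $r^*=\max_jr^j$. As in \cite{Rok}, the true and empirical relative utilities of $\nu\in\Delta$ are
\[
U(\nu)=\E\frac{u(\langle\nu,r\rangle)}{u(r^*)},\qquad
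\widehat U_n(\nu)=\frac1n\sum_{i=1}^n\frac{u(\langle\nu,r_i\rangle)}{u(r_i^*)}.
\]
A portfolio is \emph{$\eps$-optimal} if $U(\nu)\ge\max_\Delta U-\eps$. We study two quantities.
\begin{itemize}
\item $s_I(\eps)$ is the least $k$ such that every market, in every dimension, has an $\eps$-optimal portfolio with at most $k$ non-zero weights.
\item $\kappa_I(\eps)$ is the infimum of those $\kappa\ge0$ for which a randomized algorithm, given access to the observations, runs in time $O(d^\kappa)$ and returns an $\eps$-optimal portfolio with probability at least $2/3$ in every market.
\end{itemize}
The algorithm and the constant in $O(d^\kappa)$ may depend on $u$, $I$ and $\eps$. A finite table of approximate values of $u$ can thus be built in, and no computability assumption is needed.

Let $\gs(u)$ be the infimum of those $\gamma\ge0$ for which $s_I(\eps)=O(\eps^{-\gamma})$ for every $I$, with $\inf\emptyset=\infty$. Define $\gtime(u)$ in the same way from $\kappa_I$. For convex $u$ a single asset is optimal, and for concave $u$ the empirical problem is a convex program. In both cases $\kappa_I$ is bounded.

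By ETH we mean that, for some $c_0>0$, no bounded-error randomized algorithm decides 3SAT in time $O(2^{c_0N})$. By the sparsification lemma \cite{IPZ}, $N$ may be taken to be the total number of variables and clauses.

Let $\alpha(u)$ be the supremum of those $\theta\in[0,1]$ for which $u$ is $\theta$-H\"older on every compact subinterval of $(0,\infty)$. We put $1/0=\infty$.

\begin{theorem}\label{th:1}
Let $\alpha=\alpha(u)$.
\begin{itemize}
\item[(a)] If $u$ is not convex, then $1/\alpha\le\gs(u)\le2/\alpha$.
\item[(b)] If $u$ is neither convex nor concave and ETH holds, then $1/\alpha\le\gtime(u)\le2/\alpha$.
\end{itemize}
\end{theorem}

For the exact exponents we need one more condition.

\begin{assumption}\label{as:3}
The function $u$ is $C^2$ outside a finite set. At each point $z$ of this set and on each side, as $t\downarrow0$, the function $u''(z\pm t)$ is either bounded or equivalent to $ct^{b-2}$, where $c\ne0$ and $b\in(0,1)\cup(1,2)$ depend on $z$ and on the side.
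\end{assumption}

In the second case we say that the side has \emph{order} $b$, and call it \emph{convex} if $c>0$. A point $z$ is \emph{singular} if $u$ does not have a Lipschitz derivative near $z$. For such a point let $\beta=\beta(z)$ be the least of the orders of its sides, including also the number $1$ if the one-sided derivatives are finite and different. Integrating twice, we get
\begin{equation}\label{eq:exp}
\begin{gathered}
u(z+t)=u(z)+at+g(t)+R(t),\\
g(t)=At_+^\beta+Bt_-^\beta,\qquad |R(t)|+t^2|R''(t)|=o(|t|^\beta),
\end{gathered}
\end{equation}
where $t_\pm=\max\{\pm t,0\}$ and $g$ is not linear. If $\beta<1$, then $A\ge0\ge B$, since $u$ is non-decreasing. If $A+B>0$ and $g$ is not convex, then $\beta\neq1$ and $\lambda:=-\min\{A,B\}/\max\{A,B\}$ lies in $[0,1)$. Put
\[
p_-(z)=\begin{cases}
\beta,& A+B\le0,\\
2,& g\text{ is convex},\\
\frac2\pi\arg(\lambda+e^{i\pi\beta}),&\text{otherwise, if }\beta<1,\\[2pt]
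\frac2\pi\arg(-1-\lambda e^{i\pi\beta}),&\text{otherwise, if }\beta>1,
\end{cases}
\]
with the arguments in $(0,\pi)$. We define two indices of $u$.
\begin{itemize}
\item $p_-$ is the least of $2$ and the numbers $p_-(z)$.
\item $p_+$ is the least of $2$, the orders of all convex sides, and the numbers $\beta(z)$ at the singular points with $A+B>0$.
\end{itemize}

\begin{theorem}\label{th:2}
Let Assumption \ref{as:3} hold, and let $I$ contain a certain compact interval that depends only on $u$. Then the following holds as $\eps\to0$.
\begin{itemize}
\item[(a)] If $u$ is not convex, then $s_I(\eps)=\eps^{-2/p_-+o(1)}$.
\item[(b)] If $u$ is neither convex nor concave and ETH holds, then
\[
\kappa_I(\eps)=\eps^{-2/\max\{p_-,p_+\}+o(1)}.
\]
\end{itemize}
\end{theorem}

Below $Z$ is a standard normal variable. The positive constants $c,C$ may depend on $u$, $I$ and fixed exponents, and may change from line to line. We write
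\[
D_hv(x)=\frac{v(x+h)+v(x-h)}2-v(x),\qquad
\cL_p^\delta v(x)=\int_\delta^\infty D_hv(x)\,\frac{dh}{h^{1+p}}.
\]
Thus $D_hu$ is the gain from a fair bet of size $h$. For $0<p<2$ the operator $\cL_p=\cL_p^0$ is a positive multiple of $-(-d^2/dx^2)^{p/2}$.

\section{Utility bounds for two algorithms}\label{sec:3}

For fixed $\eps$, a sample of size $n=O(\ln d)$ ensures that, with probability at least $2/3$, every $\eps$-maximizer of $\widehat U_n$ is $2\eps$-optimal. To see this, approximate $u$ uniformly on $I$ by a Lipschitz utility $\tilde u$ with $\sup_xx/\tilde u(x)<\infty$. For such a utility both $\sup_\nu(\widehat U_n-U)(\nu)$ and the deviation at a fixed portfolio are $O(\sqrt{\ln d/n})$ with the required probability \cite[Section 3]{Rok}. So it is enough to maximize $\widehat U_n$ approximately.

Let $\Delta_k$ be the set of averages of at most $k$ vertices of $\Delta$, with repetitions allowed. It has at most $kd^k$ elements. For $\nu\in\Delta$ let $\nu^{(j)}$ be the average of $j$ vertices drawn independently from the distribution $\nu$. For a fixed vector $r$, the variable $\langle\nu^{(j)},r\rangle$ has mean $\langle\nu,r\rangle$ and variance at most $(r^*)^2/j$. If $u$ is $\theta$-H\"older with constant $K$, this gives the classical bound
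\begin{equation}\label{eq:maurey}
\E u(\langle\nu^{(k)},r\rangle)\ge u(\langle\nu,r\rangle)-K(r^*)^\theta k^{-\theta/2}.
\end{equation}
A random sample size can improve the exponent.

\begin{proposition}\label{pr:rand}
Let $0<p<2$, $p/2<\theta<p$ and $\theta\le1$. Let $v:\mathbb R\to\mathbb R$ be $\theta$-H\"older with constant $K$, and let $\cL_p^\delta v(x)\ge-M$ for all $x\in\mathbb R$ and $\delta>0$, where $M\ge0$. Put $J=\lceil S\rceil$, where $S$ is independent of the draws and $\PP(S\le s)=(s/k)^{p/2}$ for $0\le s\le k$. Then for all $\nu\in\Delta$ and $r\in(0,\infty)^d$,
\[
\E v(\langle\nu^{(J)},r\rangle)\ge v(\langle\nu,r\rangle)-C_{p,\theta}\bigl(K(r^*)^\theta+M(r^*)^p\bigr)k^{-p/2}.
\]
\end{proposition}

\begin{proof}
Let $x$ and $\sigma^2$ be the mean and variance of $X=\langle\nu^{(1)},r\rangle$. We may assume that $\sigma>0$. The mean central limit theorem \cite{Gol} says that the Wasserstein distance $W_1$ between $Z$ and the standardized sum of $j$ copies of $X$ is at most $\E|X-x|^3/(\sigma^3\sqrt j)$. Since $|X-x|\le r^*$,
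\[
W_1\bigl(\langle\nu^{(j)},r\rangle,\ x+\sigma Z/\sqrt j\bigr)\le r^*/j.
\]
It follows that for all $s>0$,
\[
W_1\bigl(\langle\nu^{(\lceil s\rceil)},r\rangle,\ x+\sigma Z/\sqrt s\bigr)\le2r^*\min\{s^{-1},s^{-1/2}\}.
\]
Indeed, for $s\ge1$ we use $s^{-1/2}-\lceil s\rceil^{-1/2}\le1/s$, and for $s<1$ we compare both variables with $x$. Take $Z$ independent of $S$. By Jensen's inequality,
\begin{multline*}
\bigl|\E v(\langle\nu^{(J)},r\rangle)-\E v(x+\sigma Z/\sqrt S)\bigr|\\
\le K(2r^*)^\theta\,\frac p2\,k^{-p/2}\int_0^\infty\min\{s^{-\theta},s^{-\theta/2}\}\,s^{p/2-1}\,ds.
\end{multline*}
The integral is finite because $\theta/2<p/2<\theta$.

Given $Z$, the variable $\sigma|Z|/\sqrt S$ has the density $p\delta^ph^{-1-p}$ on $(\delta,\infty)$, where $\delta=\sigma|Z|/\sqrt k$. By the symmetry of $Z$,
\[
\E v(x+\sigma Z/\sqrt S)-v(x)=\E\bigl[p\delta^p\cL_p^\delta v(x)\bigr]\ge-pM(r^*)^pk^{-p/2}\,\E|Z|^p.\qedhere
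\]
\end{proof}

The law of $\nu^{(J)}\in\Delta_k$ does not depend on $r$. Suppose that (\ref{eq:maurey}), or Proposition \ref{pr:rand} for an extension of $u|_I$, bounds the loss by $Ck^{-p/2}$ for all $r\in I^d$. Divide by $u(r^*)$ and integrate over the true or the empirical law of $r$. We see that $\Delta_k$ contains a $Ck^{-p/2}$-maximizer of $U$, and also one of $\widehat U_n$. The first algorithm is exhaustive search in $\Delta_k$, and we obtain
\begin{equation}\label{eq:up}
s_I(\eps)=O(\eps^{-2/p}),\qquad\kappa_I(\eps)=O(\eps^{-2/p}).
\end{equation}

The second algorithm uses sparse portfolios only as points of linearization. Its output need not be sparse.

\begin{proposition}\label{pr:lin}
Let $0<q\le2$, and let $D_yu(x)\le K|y|^q$ whenever $x\pm y\in I$. Then $\kappa_I(\eps)=O(\eps^{-2/q})$.
\end{proposition}

\begin{proof}
Put $h=k^{-1/2}$, $M=Kh^{q-2}$ and $f(x)=u(x)-Mx^2$. Then $D_yf\le K|y|^q-My^2\le Kh^q$. The concave envelope $\bar f$ of $f$ on $I$ satisfies
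\[
0\le\bar f-f\le2Kh^q,
\]
by the usual argument for approximately concave functions. Namely, let $e$ be the chord of $f$ over $[a,b]\subset I$ minus $f$. Let $x$ maximize $e$ on $[a,b]$, and let $y$ be the distance from $x$ to $\{a,b\}$. Since $e$ vanishes at one of the points $x\pm y$, we get $e(x)/2\le-D_ye(x)=D_yf(x)\le Kh^q$.

For $w\in\Delta_k$ consider the concave function
\[
V_w(\nu)=\frac1n\sum_{i=1}^n\frac{\bar f(\langle\nu,r_i\rangle)+2M\langle w,r_i\rangle\langle\nu,r_i\rangle-M\langle w,r_i\rangle^2}{u(r_i^*)}.
\]
The numerator equals $(u+\bar f-f)(\langle\nu,r_i\rangle)-M\langle\nu-w,r_i\rangle^2$. Hence $V_w\le\widehat U_n+Ch^q$ for all $w$. Also, for each $\nu$, the mean of $V_w(\nu)$ over $w=\nu^{(k)}$ is at least $\widehat U_n(\nu)-CM/k\ge\widehat U_n(\nu)-Ch^q$. So a maximizer of $V_w(\nu)$ over $\Delta_k\times\Delta$ gives a $Ck^{-q/2}$-maximizer of $\widehat U_n$. After rounding the data and replacing $\bar f$ by a piecewise linear concave approximation, this requires at most $kd^k$ linear programs of size polynomial in $d$.
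\end{proof}

\section{Lower bounds}\label{sec:4}

Fix $I$ and a compact interval $I'$ in its interior. Fix also a bounded continuous extension of $u|_I$ to $\mathbb R$, denoted again by $u$. For a finite non-negative measure $\mu$ on $I'$ put
\[
f_\mu(y)=\int u(x+y)\,\mu(dx),\qquad
\Psi_\mu(t)=\E f_\mu(tZ)-f_\mu(0)=\E\int D_{tZ}u\,d\mu.
\]
So $\Psi_\mu(t)$ is the gain from Gaussian noise of size $t$, when wealth is distributed according to $\mu$. We use one measure $\mu_-$ under which noise is penalized, and another, $\mu_+$, under which it is rewarded.

Let $h$ run through a set of positive numbers accumulating at zero, and put $L=\ln(1/h)$. The measures $\mu_\pm$ and a number $\Gamma\ge h^3$ may depend on $h$. The constants $C$, $\theta\in(0,1]$ and $t_0>0$ may not. We require that
\begin{equation}\label{eq:H0}
\mu_\pm(I')\le C,\qquad|f_{\mu_\pm}(y)-f_{\mu_\pm}(y')|\le Ch^{-1}|y-y'|^\theta,
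\end{equation}
and write $\Psi_\pm=\Psi_{\mu_\pm}$ and $m(t)=\max_{[0,t]}\Psi_+\ge0$.

\begin{proposition}\label{pr:low}
Under (\ref{eq:H0}) the following holds as $h\to0$. Part (a) involves only $\mu_-$.
\begin{itemize}
\item[(a)] If $\Psi_-\le-\Gamma$ on $[h,t_0]$, then $s_I(c\Gamma)\ge(hL)^{-2}$.
\item[(b)] Assume ETH. If
\begin{equation}\label{eq:H1}
m(h)\ge\Gamma,\qquad\Psi_-\le0\ \text{ on }[0,t_0],\qquad\Psi_-\le-m\ \text{ on }[h,t_0],
\end{equation}
then $\kappa_I(c\Gamma/L)\ge h^{-2+o(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: Gaussian scenarios.} It is enough to construct markets for the ordinary expected utility. Indeed, given a law $P$ on $I^d$, the law proportional to $u(r^*)P(dr)$ has
\begin{equation}\label{eq:rew}
U(\nu)=\E_Pu(\langle\nu,r\rangle)/\E_Pu(r^*).
\end{equation}
It can be sampled from $P$ by rejection, with a bounded expected number of trials.

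Let $\ell$ be the distance from $I'$ to the endpoints of $I$. Let $G$ be a centered Gaussian vector whose coordinates have variances at most $L^{-2}$, and let $[G]$ be $G$ with its coordinates clipped to $[-\ell,\ell]$. The \emph{scenario} $(\mu,G)$ is the return vector $r^j=x+[G]_j$, where $x$ is independent of $G$ and has the law $\mu/\mu(I')$. We have $\E|\langle\nu,G-[G]\rangle|\le Ce^{-cL^2}$ for every $\nu\in\Delta$. By (\ref{eq:H0}), for $\mu=\mu_\pm$,
\begin{equation}\label{eq:scen}
\mu(I')\,\E u(\langle\nu,r\rangle)=f_\mu(0)+\Psi_\mu\bigl(\sqrt{\operatorname{Var}\langle\nu,G\rangle}\bigr)+O(h^4),
\end{equation}
uniformly in $\nu$ and $d$.

For (a), take $\mu_-$ and independent coordinates of variance $L^{-2}$. A portfolio with at most $(hL)^{-2}$ assets has $\|\nu\|_2/L\in[h,t_0]$, so its $\Psi_-$ term is at most $-\Gamma$. For the uniform portfolio this term tends to $0$ as $d\to\infty$. This proves (a).

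\emph{Step 2: a labeling problem.} We use the following result \cite[Theorems 1.8 and 4.2]{GLRSW}. There are absolute constants $Q$ and $\delta_0>0$ such that, for each large integer $T$, 3SAT formulas of size $N\gg T$ have a probabilistic verifier with these properties.
\begin{itemize}
\item It chooses one of $k\le T^{1+o(1)}$ equally likely tests. Each test reads $Q$ positions of a proof over an alphabet $\Sigma$, where $\log_2|\Sigma|\le N/T^{1-o(1)}$. The $o(1)$ terms refer to $T\to\infty$.
\item For fixed $T$ it runs in time $O((N|\Sigma|)^{C_0})$, with $C_0$ an absolute constant.
\item For a satisfiable formula some proof passes all tests. For an unsatisfiable one every proof fails at least $\delta_0k$ tests.
\end{itemize}
Adding dummy positions, we may assume that the $Q$ positions of each test are distinct. Fix a small $\xi>0$ and take $T=\lfloor h^{-2+\xi}\rfloor$. For small $h$,
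\begin{equation}\label{eq:k}
h\sqrt k\le L^{-3/2}.
\end{equation}
A \emph{label} of a test is a tuple of answers that it accepts. If some test has no label, the formula is unsatisfiable, so we exclude this case.

Define a random matching $\cM$ on the tests. Each test picks one of its positions, uniformly and independently. The tests that picked the same position are paired by a uniformly random maximal matching. A labeling $(a_1,\dots,a_k)$ \emph{violates} an edge if the two labels give different answers at that position. Its \emph{defect} is the expected number of violated edges divided by $k$. A correct proof gives a labeling that never violates an edge.

For an unsatisfiable formula every labeling has defect at least $\delta:=\delta_0/(6Q^2)$. To see this, form a proof by a plurality vote at each position. At least $\delta_0k$ tests disagree with it somewhere. Fix such a test $i$ and such a position. At least half of the other tests that read this position disagree with $i$ there, and there is at least one of them. With probability at least $2/(3Q^2)$ the test $i$ is matched at this position, and then by symmetry its partner is uniform among the other tests that read it. So $i$ lies on a violated edge with probability at least $1/(3Q^2)$. Summing over $i$ and dividing by two gives the claim.

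\emph{Step 3: the market.} Put $\eta=\delta/40$ and $\Lambda=4/\delta$. By (\ref{eq:H0}), $m(h^{5/\theta})\le Ch^4\le\Gamma/2$, while $m(h)\ge\Gamma$. One passes from $h$ to below $h^{5/\theta}$ by $O(L)$ multiplications by $1-\eta$. So there is $\sigma\le h$ with
\begin{equation}\label{eq:gap}
m(\sigma)\ge m((1-\eta)\sigma)+\Gamma_1,\qquad\Gamma_1=c\Gamma/L.
\end{equation}
Decreasing $\sigma$ to a point where $\Psi_+$ attains the value $m(\sigma)$, we may also assume that $\Psi_+(\sigma)=m(\sigma)$.

The assets are the pairs $(i,a)$, where $a$ is a label of the test $i$. Thus $d\le k|\Sigma|^Q$. Define three vectors from independent standard normal variables:
\begin{itemize}
\item $G^0_{i,a}=\sigma\sqrt k\,Z_{i,a}$;
\item $G^1_{i,a}=L^{-1}(Z_i-k^{-1}\sum_jZ_j)$;
\item given $\cM$, for each edge $e=\{i,j\}$ with $i<j$ put $G^2_{i,a}=L^{-1}Z_{e,a(e)}$ and $G^2_{j,a}=-L^{-1}Z_{e,a(e)}$. Here $a(e)\in\Sigma$ is the answer of the label $a$ at the position of $e$. For unmatched tests put $G^2_{i,a}=0$.
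\end{itemize}
For a portfolio $\nu$ let $\bar\nu_i=\sum_a\nu_{i,a}$ and
\[
b^2=\sum_i\Bigl(\bar\nu_i-\frac1k\Bigr)^2,\qquad
b_\cM^2=\sum_{e=\{i,j\}\in\cM}\ \sum_{\omega\in\Sigma}\Bigl(\sum_{a(e)=\omega}\nu_{i,a}-\sum_{a(e)=\omega}\nu_{j,a}\Bigr)^2.
\]
Both $b$ and $b_\cM$ lie in $[0,1]$. Mix the scenarios $(\mu_+,G^0)$, $(\mu_-,G^1)$, $(\mu_-,G^2)$ with probabilities proportional to $\mu_+(I')$, $\mu_-(I')$, $\Lambda\mu_-(I')$, drawing a new $\cM$ each time. Multiply the expected utility by the sum of these three weights, which is bounded. By (\ref{eq:scen}) the result is a constant plus $F(\nu)+O(h^4)$, where
\[
F(\nu)=\Psi_+(\sigma\sqrt k\,\|\nu\|_2)+\Psi_-(b/L)+\Lambda\,\E\Psi_-(b_\cM/L).
\]
If the formula is satisfiable, put the weight $1/k$ on each label of a correct proof. Then $b=b_\cM=0$ and $F=m(\sigma)$.

\emph{Step 4: decoding.} Let $F(\nu)>m(\sigma)-\Gamma_1$, and let $a_i$ be a label of largest weight in the test $i$. We show that this labeling has defect less than $\delta$.

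The last two terms of $F$ are non-positive. So (\ref{eq:gap}) gives $F(\nu)>0$ and $\sqrt k\|\nu\|_2>1-\eta$. By (\ref{eq:H1}), positivity of $F$ forces
\[
b/L<\max\{h,\sigma\sqrt k\|\nu\|_2\}\le2h\sqrt k\|\nu\|_2.
\]
Hence $b^2\le4\|\nu\|_2^2/L$ by (\ref{eq:k}). Since $\|\nu\|_2^2\le\sum_i\bar\nu_i^2=1/k+b^2$, for small $h$ we get $k\|\nu\|_2^2\le2$ and $kb^2\le8/L$. Next,
\[
1-2\eta\le k\|\nu\|_2^2\le k\sum_i\nu_{i,a_i}\bar\nu_i\le\sum_i\nu_{i,a_i}+kb\|\nu\|_2=\sum_i\nu_{i,a_i}+o(1).
\]
Let $\nu^\circ$ put the weight $1/k$ on each asset $(i,a_i)$. Then
\[
\|\nu-\nu^\circ\|_1\le2\Bigl(1-\sum_i\nu_{i,a_i}\Bigr)+\sqrt k\,b\le5\eta.
\]
Call a test $i$ good if $\sum_a|\nu_{i,a}-\nu^\circ_{i,a}|\le1/(4k)$. At most $20\eta k=\delta k/2$ tests are not good.

Suppose that the defect is at least $\delta$. Let $X\le k$ be the number of violated edges that join two good tests. Then $\E X\ge\delta k/2$, so $X\ge\delta k/4$ with probability at least $\delta/4$. Each such edge $e=\{i,j\}$ contributes at least $(2k)^{-2}$ to $b_\cM^2$, through the symbol $\omega=a_i(e)$. So on this event, by (\ref{eq:k}),
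\[
b_\cM/L\ge\sqrt\delta/(4L\sqrt k)\ge2h.
\]
Now (\ref{eq:H1}) yields $F(\nu)\le m(2h)-\Lambda(\delta/4)\,m(2h)=0$, a contradiction.

\emph{Step 5: running time.} Fix a small $h$, and let $N\to\infty$. Replace the measures $\mu_\pm$, the normal variables and the scalar parameters by finitely valued rational approximations. In the rejection step replace $u$ by a rational step function. Every coordinate of $G^0,G^1,G^2$ is a combination of normal variables whose coefficients have absolute sum at most $2$, and $u$ is uniformly continuous on $I$. So a precision that depends only on $h$ keeps the error $O(h^4)$, uniformly in $\nu$ and $d$. An observation can now be generated in expected time polynomial in $d$.

Take $\eps=c\Gamma/L$ with $c$ small enough. Run on this market an algorithm with exponent $\kappa_I(\eps)+1$, decode its output, and accept if the defect is less than $\delta$. Since $k$ is bounded, the defect can be computed exactly. An unsatisfiable formula is never accepted. For a satisfiable one, with probability at least $2/3$,
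\[
F(\nu)\ge m(\sigma)-C\eps-O(h^4)>m(\sigma)-\Gamma_1,
\]
and the formula is accepted. Up to a factor polynomial in $N$, the expected time is at most
\[
2^{(\kappa_I(\eps)+C)QN/T^{1-o(1)}}.
\]
So ETH implies that $\kappa_I(\eps)\ge T^{1-o(1)}$. Since $\xi$ was arbitrary, (b) follows.
\end{proof}

We record the simplest admissible measures. If $u$ is not convex on $(0,\infty)$, there is a smooth compactly supported $\varphi\ge0$ with $\int u\varphi''<0$. Let $I'$ contain its support and take $\mu=\varphi\,dx$. Then $f_\mu$ is smooth with bounded derivatives, and $\Psi_\mu(t)=\frac{t^2}2\int u\varphi''+O(t^4)$. The same argument applies, with the opposite sign, if $u$ is not concave. After scaling we get, in these two cases respectively, measures $\mu_-^0$ and $\mu_+^0$ that satisfy (\ref{eq:H0}) for every $\theta$, and
\begin{equation}\label{eq:quad}
\Psi_{\mu_-^0}(t)\le-t^2,\qquad ct^2\le\Psi_{\mu_+^0}(t)\le t^2,\qquad0\le t\le t_0.
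\end{equation}

\section{Arbitrary utility: proof of Theorem \ref{th:1}}\label{sec:5}

The upper bounds follow from (\ref{eq:maurey}) and (\ref{eq:up}). If $\alpha=1$, the lower bounds follow from Proposition \ref{pr:low} with the measures (\ref{eq:quad}) and $\Gamma=ch^2$.

Let $\alpha<\alpha'<1$. On some compact interval $I_0$ the function $u$ is not $\alpha'$-H\"older. So there are arbitrarily small $h$ and intervals $[a,a+h]\subset I_0$ with
\[
u(a+h)-u(a)\ge h^{\alpha'}.
\]
A monotone function is differentiable almost everywhere. Fix points of differentiability $x_1<\min I_0$ and $x_2>\max I_0$. Let $I'$ contain $[x_1,x_2]$ and the support of $\mu_-^0$ in its interior, choose $I$ as in Section \ref{sec:4}, and extend $u|_I$ by constants. Then $|u(x_i+y)-u(x_i)|\le C|y|$ for all $y$ and $i=1,2$.

Let $\rho$ be the uniform distribution on $[-h,h]$ and $v=u*\rho$. This is a $C^1$ function with $0\le v'\le C/h$. Uniformly in $h$,
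\begin{equation}\label{eq:pt-lip}
|v(x_i+y)-v(x_i)|\le C|y|,\qquad i=1,2.
\end{equation}
For $|y|\ge h$ this follows directly from the bound for $u$. For $|y|\le h$ it follows from $v'(x)=(u(x+h)-u(x-h))/(2h)$. Also $v(a+2h)-v(a-h)\ge h^{\alpha'}$. Choose $x_0\in(a-h,a+2h)$ that splits this increment into two equal parts.

The key object is
\[
W_x(y)=\iint_{s<x<t<s+|y|}v'(s)v'(t)\,ds\,dt.
\]
It is non-negative and non-decreasing in $|y|$. Differentiating in $x$, we get
\begin{equation}\label{eq:id}
\partial_xW_x(y)=v'(x)\Bigl(\int_x^{x+|y|}v'-\int_{x-|y|}^xv'\Bigr)=2v'(x)D_yv(x).
\end{equation}
Put $w_i(t)=\E W_{x_i}(tZ)$ for $i=0,1,2$. By (\ref{eq:pt-lip}), $w_1(t)$ and $w_2(t)$ are at most $C_1t^2$. The function $w_0$ is non-decreasing. Since $W_{x_0}(3h)\ge h^{2\alpha'}/4$, we have $w_0(h)\ge ch^{2\alpha'}$. Define
\[
\mu_+=\rho*\bigl(2v'\mathbf 1_{[x_1,x_0]}\,dx\bigr),\qquad
\mu_-=\rho*\bigl(2v'\mathbf 1_{[x_0,x_2]}\,dx\bigr)+C_1\mu_-^0.
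\]
These measures have bounded mass, and (\ref{eq:H0}) holds with $\theta=1$ because $v'\le C/h$. Integrating (\ref{eq:id}) and using (\ref{eq:quad}), we obtain, for $t\le t_0$,
\[
\Psi_+(t)=w_0(t)-w_1(t),\qquad\Psi_-(t)\le w_2(t)-w_0(t)-C_1t^2\le-w_0(t).
\]
Therefore $m\le w_0\le-\Psi_-$ on $[0,t_0]$, and $m(h)\ge ch^{2\alpha'}-C_1h^2$. Both parts of Proposition \ref{pr:low} apply with $\Gamma$ of order $h^{2\alpha'}$. They give $\gs(u)\ge1/\alpha'$ and, under ETH, $\gtime(u)\ge1/\alpha'$. It remains to let $\alpha'\downarrow\alpha$. \qed

\section{Power singularities: proof of Theorem \ref{th:2}}\label{sec:6}

Let $I'$ contain in its interior the finite set of Assumption \ref{as:3} and the supports of those measures $\mu_\pm^0$ that exist. Let $I$ contain $I'$ in its interior. Extend $u|_I$ to $\mathbb R$ by multiplying $u$ by a smooth function that equals $1$ on $I$ and has compact support in $(0,\infty)$. The extension is bounded and H\"older with exponent $\alpha=\min\{1,\min_z\beta(z)\}$. The definition of $p_-(z)$ shows that $p_-\le2\alpha$.

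At a singular point $z$ put $H(t,h)=\min\{h^\beta,h^2|t|^{\beta-2}\}$. In the notation of (\ref{eq:exp}),
\begin{equation}\label{eq:D}
\begin{aligned}
|D_hg(t)|&\le CH(t,h)&&\text{for all }t\in\mathbb R,\ h>0,\\
|D_hR(t)|&\le\zeta(\ell)H(t,h)&&\text{for }|t|,h\le\ell,
\end{aligned}
\end{equation}
where $\zeta(\ell)\to0$ as $\ell\to0$. For $h\le|t|/2$ this follows from the bounds on the second derivatives, and for $h>|t|/2$ from the bounds on the functions.

The next lemma explains the formula for $p_-(z)$.

\begin{lemma}\label{le:1}
Let $z$ be singular and $\beta<p<2$.
\begin{itemize}
\item[(a)] If $p>p_-(z)$, then $\cL_pg(1)<0$ or $\cL_pg(-1)<0$.
\item[(b)] If $p<p_-(z)$, then $\cL_p^\delta g(t)\ge c(|t|+\delta)^{\beta-p}$ for all $t\in\mathbb R$ and $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The action of $\cL_p$ on powers is classical, and we include the short computation. Put $m_1=\cL_p(t_+^\beta)(1)$ and $m_2=\cL_p(t_-^\beta)(1)>0$. For $p\ne1$ consider, in the closed upper half-plane, the function
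\[
\Phi(w)=(1+w)^\beta-1-\beta w\mathbf 1_{\{p>1\}}.
\]
We have $|\Phi(w)|=o(|w|^p)$ at $0$ and at $\infty$. By Cauchy's theorem,
\[
\int_0^\infty\Phi(-h)h^{-1-p}\,dh=e^{i\pi p}Y,\qquad Y=\int_0^\infty\Phi(h)h^{-1-p}\,dh\in\mathbb R.
\]
The sum of the two integrals is $2(m_1+e^{i\pi\beta}m_2)$, which is thus a real multiple of $e^{i\pi p/2}$. Hence $m_1=\tau m_2$, where
\[
\tau=\tau(p)=\frac{\sin(\pi\beta-\pi p/2)}{\sin(\pi p/2)}=\sin(\pi\beta)\cot\frac{\pi p}2-\cos(\pi\beta).
\]
By continuity this holds also for $p=1$. So
\begin{equation}\label{eq:mellin}
\cL_pg(1)=m_2(A\tau+B),\qquad\cL_pg(-1)=m_2(B\tau+A).
\end{equation}
As $p$ runs from $\beta$ to $2$, the number $\tau$ decreases from $1$ to $-\infty$ if $\beta<1$, equals $1$ if $\beta=1$, and increases from $1$ to $\infty$ if $\beta>1$. There are four cases.
\begin{itemize}
\item $A+B<0$. If $\beta\ge1$, the sum of the numbers (\ref{eq:mellin}) is negative. If $\beta<1$, then $A\ge0$ and $A\tau+B\le A+B<0$.
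\item $A+B=0$. Then $\beta\ne1$, and the numbers are $\pm m_2A(\tau-1)\ne0$.
\item $g$ is convex. Then either $\beta=1$ and $A+B>0$, or $\beta>1$ and $A,B\ge0$. Both numbers are positive.
\item In the remaining case the numbers are positive multiples of $\tau-\lambda$ and $1-\lambda\tau$. Both are positive for $p$ close to $\beta$. If $\beta<1$, the first changes sign at $\tau=\lambda$. If $\beta>1$, the second changes sign at $\tau=1/\lambda$. The equation $\tau=\tau_0$ means that $e^{-i\pi p/2}(\tau_0+e^{i\pi\beta})$ is real, so the sign changes at $p=p_-(z)$.
\end{itemize}
This proves (a). It also shows that in (b) we have $A+B>0$ and $\cL_pg(\pm1)>0$.

To handle the truncation, put $e(h)=2D_hg(1)$. For $h<1$ the derivative $e'(h)$ has the sign of $A(\beta-1)$. For $h>1$ it has the sign of
\[
A+B\Bigl(\frac{h-1}{h+1}\Bigr)^{\beta-1}.
\]
This expression is monotone in $h$ and tends to $A+B>0$. If $A(\beta-1)>0$, it is also positive near $h=1$. Thus $e'$ never passes from positive to negative values. Since $e(0)=0$ and $e(h)\to\infty$, there is $h_1\ge0$ such that $e\le0$ on $[0,h_1]$ and $e>0$ afterwards.

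Hence $\cL_p^\delta g(1)\ge\cL_pg(1)>0$ for $\delta\le h_1$, and $\cL_p^\delta g(1)>0$ for $\delta>h_1$. As $\delta\to\infty$ it is equivalent to a positive multiple of $\delta^{\beta-p}$. So $\cL_p^\delta g(1)\ge c(1+\delta)^{\beta-p}$. Interchanging $A$ and $B$ gives the same at $-1$. Homogeneity gives (b) for $t\ne0$, and for $t=0$ it follows from $D_hg(0)=(A+B)h^\beta/2$.
\end{proof}

\begin{lemma}\label{le:2}
For all $x\in\mathbb R$ and $h,\delta>0$:
\begin{itemize}
\item[(a)] $D_hu(x)\le Ch^{p_+}$;
\item[(b)] $\cL_p^\delta u(x)\ge-C$, if $0<p<p_-$ and $p$ differs from all the numbers $\beta(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\ell$. If $h\ge\ell$, or if $x$ is at distance at least $\ell$ from all singular points, then $|D_hu(x)|\le C_\ell\min\{h^2,1\}$. So it remains to consider $x=z+t$ with $|t|,h\le\ell$.

(a) Put $q=p_+$. If $q\le\beta$, use (\ref{eq:D}). Let $q>\beta$, so that $A+B\le0$. If $\beta<1$, then $B<0$ and the left side is convex of order $\beta$, which contradicts $q>\beta$. Thus $q>\beta\ge1$. The jump of $u'$ at $z$ is non-positive, and $u''(z+s)\le C|s|^{q-2}$ by the definition of $p_+$. Since $2D_hu(x)$ is the integral of $(h-|\cdot-x|)_+$ against the measure $u''$, it is at most $Ch\int_{-h}^h|s|^{q-2}\,ds\le Ch^q$.

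(b) If $p<\beta$, use (\ref{eq:D}). If $p>\beta$, note that
\[
\int_\delta^\infty H(t,h)h^{-1-p}\,dh\le C(|t|+\delta)^{\beta-p}.
\]
Together with (\ref{eq:D}) and Lemma \ref{le:1}(b) this gives
\[
\cL_p^\delta u(z+t)\ge(c-C\zeta(\ell))(|t|+\delta)^{\beta-p}-C_\ell.
\]
For small $\ell$ the first term is positive.
\end{proof}

\emph{Upper bounds.} For $p$ as in Lemma \ref{le:2}(b) we have $p/2<\alpha$. So Proposition \ref{pr:rand} applies with any $\theta\in(p/2,\min\{p,\alpha\})$, and (\ref{eq:up}) holds for $p$ arbitrarily close to $p_-$. Lemma \ref{le:2}(a) and Proposition \ref{pr:lin} give $\kappa_I(\eps)=O(\eps^{-2/p_+})$.

\emph{The measure $\mu_-$.} Let $u$ be non-convex, and let either $p_-<p<2$ or $p=2$. We claim that there is a measure $\mu_-$, independent of $h$, with
\begin{equation}\label{eq:wall}
\Psi_-(t)\le-t^p,\qquad0\le t\le t_0.
\end{equation}
For $p=2$ take $\mu_-^0$. Otherwise choose $z$ with $p_-(z)<p$, and note that $\beta\le p_-(z)$. By Lemma \ref{le:1}(a) we may assume that $\cL_pg(1)<0$, since the case of $-1$ is symmetric. For a small fixed $\ell$ put
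\[
\phi(y)=\int_0^\ell D_yu(z+t)\,t^{p-\beta-1}\,dt.
\]
Substitute $t=ys$ and let $y\downarrow0$. By (\ref{eq:D}) the integrand below is dominated by the integrable function $C\min\{1,s^{\beta-2}\}s^{p-\beta-1}$. So
\[
\frac{\phi(y)}{y^p}=\int_0^{\ell/y}\frac{D_yu(z+ys)}{y^\beta}\,s^{p-\beta-1}\,ds
\ \to\ \int_0^\infty D_1g(s)\,s^{p-\beta-1}\,ds=\cL_pg(1).
\]
The last equality follows from $D_1g(s)=s^\beta D_{1/s}g(1)$. The function $\phi$ is even and bounded, so $t^{-p}\E\phi(tZ)\to\cL_pg(1)\E|Z|^p<0$. Thus a multiple of the measure $(x-z)^{p-\beta-1}dx$ on $(z,z+\ell)$ satisfies (\ref{eq:wall}).

Since $u$ is H\"older, (\ref{eq:H0}) holds for all measures of bounded mass. Proposition \ref{pr:low}(a) with $\Gamma=h^p$ gives $s_I(ch^p)\ge(hL)^{-2}$ for all small $h$. Letting $p\downarrow p_-$, or taking $p=2$ if $p_-=2$, we obtain part (a) of the theorem.

\emph{The measure $\mu_+$.} Let $u$ also be non-concave, and put $q=p_+$. For each small $h$ there is a measure $\mu$ of bounded mass with
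\begin{equation}\label{eq:reward}
\Psi_\mu(t)\le Ct^q\quad(0\le t\le t_0),\qquad\Psi_\mu(h)\ge ch^q/L^2.
\end{equation}
If $q=2$, take $\mu_+^0$. Otherwise take a unit mass at a point $x$. The first inequality then follows from Lemma \ref{le:2}(a). For the second there are two cases.
\begin{itemize}
\item If $q=\beta(z)$ and $A+B>0$, take $x=z$. Then $h^{-q}\Psi_\mu(h)\to\frac12(A+B)\E|Z|^q$.
\item If $q$ is the order of a convex side of $z$, take $x=z\pm2hL$ on this side. For $|y|\le hL$ we have $D_yu(x)\ge c(hL)^{q-2}y^2$. Hence $\Psi_\mu(h)\ge ch^qL^{q-2}-Ce^{-L^2/2}$.
\end{itemize}

Now let $\max\{p_-,p_+\}<p<2$, or let $p=2$ if this maximum is $2$. Take $\mu_-$ from (\ref{eq:wall}) and $\mu_+=c_1h^{p-q}\mu$, with a small constant $c_1$. By (\ref{eq:reward}),
\[
m(t)\le h^{p-q}t^q\le t^p\quad(h\le t\le t_0),\qquad m(h)\ge ch^p/L^2.
\]
So (\ref{eq:H1}) holds with $\Gamma=ch^p/L^2$. Proposition \ref{pr:low}(b) gives $\kappa_I(ch^p/L^3)\ge h^{-2+o(1)}$ for all small $h$, that is, $\kappa_I(\eps)\ge\eps^{-2/p+o(1)}$. Letting $p$ decrease to $\max\{p_-,p_+\}$ completes the proof. \qed

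\section{Examples: kinks and prospect theory}\label{sec:7}

Table \ref{tab:1} lists some consequences of Theorem \ref{th:2}. In its first four rows $u$ is neither convex nor concave, and is piecewise $C^2$ with locally bounded second derivative on both sides of each break point. The third row shows that a good portfolio may be found much faster than by searching through sparse ones.

\begin{table}[h]
\caption{Sparsity and running time exponents. The values of $\gtime$ assume ETH.}\label{tab:1}
\begin{tabular}{lcccc}
\hline
Utility & $p_-$ & $p_+$ & $\gs$ & $\gtime$\\
\hline
No kinks & $2$ & $2$ & $1$ & $1$\\
Convex kinks only & $2$ & $1$ & $1$ & $1$\\
Concave kinks only & $1$ & $2$ & $2$ & $1$\\
Kinks of both types & $1$ & $1$ & $2$ & $2$\\
(\ref{eq:pt}) with $\lambda=0$ & $2\beta$ & $\beta$ & $1/\beta$ & $1/\beta$\\
(\ref{eq:pt}) with $\lambda\ge1$ & $\beta$ & $\beta$ & $2/\beta$ & $2/\beta$\\
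\hline
\end{tabular}
\end{table}

Consider the utility (\ref{eq:pt}) with $z>0$ and $u_0>\lambda z^\beta$. Here $A=1$, $B=-\lambda$ and $p_+=\beta\le p_-$. Hence
\begin{equation}\label{eq:final}
\gs=\frac{\pi}{\arg\bigl(\min\{\lambda,1\}+e^{i\pi\beta}\bigr)},
\end{equation}
and under ETH $\gtime$ has the same value. For $\beta=1/2$ and $\lambda\le1$ this is $\pi/\operatorname{arccot}\lambda$. The estimates $\beta=0.88$, $\lambda=2.25$ of \cite{TK} give $2/\beta\approx2.27$.

Suppose next that gains and losses have different powers $\beta_1,\beta_2\in(0,1)$ and that $\lambda>0$. If $\beta_1<\beta_2$, then $B=0$ and both exponents equal $1/\beta_1$. If $\beta_2<\beta_1$, then $A=0$ and both equal $2/\beta_2$. These are the two ends of the interval in Theorem \ref{th:1}.

\begin{remark}
For the utility (\ref{eq:pt}) the sparsity exponent (\ref{eq:final}) stays the same if arbitrary positive returns are allowed, as in \cite{Rok}. For $\lambda<1$ and $\beta<p<p_-$, Lemma \ref{le:1}(b) lets us apply Proposition \ref{pr:rand} to the function (\ref{eq:pt}) on all of $\mathbb R$, with $\theta=\beta$ and $M=0$. For $\lambda\ge1$ we use (\ref{eq:maurey}). In both cases the loss is proportional to $(r^*)^\beta$, and the ratio $(r^*)^\beta/u(r^*)$ is bounded.
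\end{remark}

\begin{remark}
Theorems \ref{th:1} and \ref{th:2} hold also for the ordinary expected utility $\E u(\langle\nu,r\rangle)$. One omits the weights $1/u(r^*)$ in Section \ref{sec:3} and the reweighting (\ref{eq:rew}) in Section \ref{sec:4}.
\end{remark}

\section{Conclusion}

With returns in a compact interval and a fixed accuracy, $O(\ln d)$ observations suffice for any continuous non-decreasing utility. The number of assets to hold and the time needed to choose them depend on the fine structure of the utility. For every utility that is neither convex nor concave, we located both exponents within a factor of two. Under Assumption \ref{as:3} we found them exactly. The lower bounds for the time assume ETH.

Several questions remain.
\begin{itemize}
\item Theorem \ref{th:1} does not give the exact exponents for utilities that oscillate on infinitely many scales.
\item If returns may approach zero, the behavior of $u$ at zero wealth enters the problem. We treated unrestricted returns only for the family (\ref{eq:pt}).
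\item The hard markets of Section \ref{sec:4} are built from mixtures of clipped Gaussian laws, with wealth concentrated near the singularities of $u$. It would be useful to find natural conditions on the returns under which the exponents are smaller.
\end{itemize}

\end{document}
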